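# A Short Proof, with Corrections, of the Frigessi–Rue Local Conditions for Baddeley's Delta Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frigessi and Rue gave local conditions that decide the color of a pixel in the Bayes estimator of a binary image under the squared delta loss. We derive them from one identity for the effect of flipping a pixel. Their general theorem then takes two sentences, and their planar theorem needs no enumeration of configurations. Apart from a convention on ties, two corrections are required. For irregular metrics two indices must be exchanged in the general theorem, and the background half of the planar theorem needs an extra hypothesis. Examples show that both uncorrected statements are false.

**Keywords:** Bayesian image classification; Binary images; Delta metric; Distance transform; Persistency.

## 1 Introduction

A Bayesian restoration of an image minimizes an expected loss. When the loss counts misclassified pixels, each pixel can be treated separately. When it also reflects the position of the errors, as the delta metric of Baddeley (1992) does, the pixels interact and one faces a large discrete optimization problem. It is then valuable to know part of the solution before any search begins.

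Frigessi and Rue (1995), hereafter FR, showed how to read off such a part from nearby posterior moments. Their main result, Theorem 1, concerns any metric and any cutoff. Their Theorem 2 refines it for the square lattice with cutoff 2. Its proof, which is only sketched, runs through the colorings of the twelve sites within two steps of a pixel and intersects the resulting constraints. We know of no other proof of either result. Our references and corrections concern the manuscript of May 1995, which we have not compared with the journal version.

Comparing two images that differ at one site is the idea of FR, and we keep it. It is a simple instance of persistency in pseudo-Boolean optimization (Boros and Hammer 2002). Bounding such a difference term by term is also familiar from dead-end elimination (Desmet, De Maeyer, Hazes, and Lasters 1992; Goldstein 1994).

In this paper we write the difference exactly, in factored form, before estimating anything. For Theorem 1 this condenses the argument of FR: the case distinctions disappear and both colors are settled together. For Theorem 2 the gain is larger, since two linear relations replace the whole enumeration. They also expose a case that the printed hypotheses do not cover. No result of FR, or of any other paper, is used in the proofs.

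Section 2 sets up the estimator and derives the identity. Section 3 proves the two theorems and a version of the second for general cutoffs. Section 4 gives the counterexamples that make our corrections necessary.

## 2 The Delta Loss and Its Bayes Estimator

Let $\Lambda$ be a finite set of sites with a metric $\rho$ whose smallest positive value is 1, and let $c>0$ be the cutoff. We identify an image $\mathbf x\in\{-1,+1\}^\Lambda$ with its black set $A=\{j:x_j=+1\}$, and put

$$d_j(A)=\min\Big\{c,\ \min_{k\in A}\rho(j,k)\Big\}.$$

Throughout, a minimum over the empty set is $+\infty$. The squared delta distance between $A$ and $B$ is $|\Lambda|^{-1}\sum_j(d_j(A)-d_j(B))^2$.

Let the true black set $B$ have posterior distribution $\pi$, and write $\mu_j=\mathrm E_\pi[d_j(B)]$. Expanding the square shows that an optimal Bayesian estimator (OBE) is a minimizer of

$$L(A)=\sum_{j\in\Lambda}d_j(A)\,\big(d_j(A)-2\mu_j\big).$$

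Unless we say otherwise, the proofs allow the $\mu_j$ to be arbitrary real numbers, so they also apply to estimated moments.

Fix a site $i$ and a set $A$ not containing it. Abbreviate $\rho_j=\rho(i,j)$ and $d_j=d_j(A)$. Adding $i$ to $A$ replaces $d_j$ by $\min\{d_j,\rho_j\}$. The gain from making $i$ black is therefore

$$g(A):=L(A)-L(A\cup\{i\})=\sum_{j:\ d_j>\rho_j}(d_j-\rho_j)\,(d_j+\rho_j-2\mu_j).\tag{1}$$

We say that $i$ *can be fixed to* $+1$ if $g(A)\ge0$ for every $A\not\ni i$, and *to* $-1$ if $g(A)\le0$ for every such $A$. Giving $i$ that color then turns any OBE into an OBE, and this can be repeated over all such sites. In particular, if the OBE $\mathbf x^*$ is unique, as the wording of FR presumes, then $x_i^*$ has that color.

## 3 Local Conditions Fixing a Pixel of the Estimator

Take first $c=1$. Only $j=i$ contributes to (1), so $g(A)=1-2\mu_i$ and we recover the marginal posterior mode. At $\mu_i=1/2$ both colors are optimal, which is why a convention on ties is needed.

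For general $c$ we use the notation of FR,

$$\partial(i)=\{j:\rho_j<c\},\qquad r(j,i)=\min\{\rho(j,k):k\in\Lambda,\ \rho(j,k)>\rho(j,i)\}.$$

**Theorem 1** *For any metric $\rho$, cutoff $c$ and site $i$:*

1. *If $\mu_j\le\frac12\big(\rho_j+\min\{c,r(j,i)\}\big)$ for all $j\in\partial(i)$, then $i$ can be fixed to $+1$.*
2. *If $\mu_j\ge\frac12(\rho_j+c)$ for all $j\in\partial(i)$, then $i$ can be fixed to $-1$.*

**Proof:** Each $d_j$ is either $c$ or a smaller distance from $j$ to some site, so every index in the sum (1) satisfies $j\in\partial(i)$ and $\min\{c,r(j,i)\}\le d_j\le c$. Hence the factors $d_j+\rho_j-2\mu_j$ are all nonnegative in case 1 and all nonpositive in case 2. $\square$

Part 2 is exactly as in FR. In part 1 they print $r(i,j)$ in place of $r(j,i)$, which makes no difference in their applications. For the shortest path metric they take $r(i,j)=\rho_j+1$. This is at most $r(j,i)$, so their hypothesis implies ours. The two hypotheses coincide whenever all sites see the same set of distances below $c$, as on a torus, or on a Euclidean rectangle with at least $2c$ sites per side. For an arbitrary metric the printed order gives a false statement (Section 4).

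We turn to the planar refinement, in which the terms of (1) may compensate each other. Let $N$ be the set of nearest neighbors of $i$, and for $S\subseteq N$ define

$$F(S)=1-2\mu_i+\sum_{j\in S}(3-2\mu_j),\qquad G(S)=4-4\mu_i+\sum_{j\in S}(3-2\mu_j).$$

Conditions 1(a)–(d) of Theorem 2 in FR are

$$\mu_i+\sum_{j\in S}\mu_j\le\tfrac12,\ 2,\ \tfrac72,\ 5\qquad\text{for } |S|=0,1,2,3,$$

that is, $F(S)\ge0$ for $|S|\le3$. Their conditions 2(a)–(e) are

$$\mu_i+\tfrac12\sum_{j\in S}\mu_j\ge1,\ \tfrac74,\ \tfrac52,\ \tfrac{13}4,\ 4\qquad\text{for } |S|=0,1,2,3,4,$$

that is, $G(S)\le0$ for all $S$.

**Theorem 2** *Let $\Lambda\subset\mathbb Z^2$ carry the shortest path metric, and let $c=2$.*

1. *If $F(S)\ge0$ whenever $|S|\le3$, then $i$ can be fixed to $+1$.*
2. *If $G(S)\le0$ for all $S$, and $F(S)\le0$ whenever $|S|\le3$, then $i$ can be fixed to $-1$. When $\mu_i\le3/2$, the hypothesis on $F$ follows from the one on $G$.*

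**Proof:** The indices in (1) are $i$ and the elements of $S=\{j\in N:d_j=2\}$. If $d_i=2$, then $g(A)=G(S)$. If $d_i=1$, then $g(A)=F(S)$, and $|S|\le3$ because some neighbor is black. Split any $S\subseteq N$ into sets $S'$ and $S''$ of size at most two. All the assertions now follow from

$$G(S)=F(S')+F(S'')+2,\qquad F(S)=G(S)+2\mu_i-3.\qquad\square$$

Part 1 is exactly as in FR. In part 2 they omit the hypothesis on $F$, and Section 4 shows that the conclusion can then fail.

The conditions of Theorem 2 are also necessary for $g$ to have the stated sign, provided $\Lambda$ contains all points within two steps of $i$. Indeed, $A=N\setminus S$ gives $g(A)=F(S)$ for $|S|\le3$, and $A=\{2j-i:j\in N\setminus S\}$ gives $g(A)=G(S)$.

For larger cutoffs FR state, without a detailed proof, two families of inequalities indexed by subsets of $\partial(i)$, numbered (23) and (24) there. One inequality for each color is enough. Write $t_+=\max\{t,0\}$.

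**Theorem 3** *Let $c\ge1$.*

1. *Suppose that $\rho$ is integer valued and that $\mu_j=\mathrm E[d_j(B)]$ for all $j$, for some random set $B$. If $\mu_i\le1/2$, then $i$ can be fixed to $+1$.*
2. *For any metric, $i$ can be fixed to $-1$ if*

$$\sum_{j\in\partial(i)\setminus\{i\}}(c-\rho_j)\,(c+\rho_j-2\mu_j)_+\ \le\ \min\{2\mu_i-1,\ c(2\mu_i-c)\}.\tag{2}$$

**Proof:** For $j\in\partial(i)$ put $s_j=\min\{c,\rho_j+1\}$. Every set $B$ satisfies

$$d_j(B)\le\rho_j+(s_j-\rho_j)\,d_i(B).$$

If $s_j=\rho_j+1$ or $i\in B$, this is the triangle inequality. Otherwise the right side is at least $c$. Taking expectations gives $\mu_j\le\frac12(\rho_j+s_j)$. Since $r(j,i)\ge\rho_j+1$, Theorem 1 yields part 1.

For part 2, the terms of (1) with $j\ne i$ add up to at most the left side of (2), because $d_j\le c$. The remaining term $d_i(d_i-2\mu_i)$ is convex in $d_i\in[1,c]$. It is therefore at most the larger of its two endpoint values, which is minus the right side of (2). $\square$

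Part 1 covers exact posterior moments, and also averages over a common Monte Carlo sample. For such moments and the shortest path metric, the foreground tests of FR, including their (24), need only be checked at the site $i$ itself.

Their (23) says that the left side of (2) is less than $c(2\mu_i-c)$. By part 2 it is thus a valid test when $\mu_i\le(c+1)/2$. It is not valid in general, as we show next.

## 4 Two Examples

The first example concerns the background conditions on the square lattice, with the shortest path metric and $c=2$. Put

$$u=(-1,0),\quad i=(0,0),\quad b=(1,0),\quad v=(2,0),\quad Q=\{0,1\}\times\{-1,1\},$$

and let $\Lambda$ be any rectangle containing these eight sites. Let the true black set be $\emptyset$, $\{v\}$, $\{u,v\}$ or $\{u,v\}\cup Q$, with posterior probabilities $0.50$, $0.03$, $0.07$ and $0.40$ respectively. With $a_j=2\mu_j-3$ we obtain the following values.

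| site | $i$ | $b$ | $u$ | $v$ | in $Q$ | any other |
|---|---|---|---|---|---|---|
| $\mu_j$ | $1.53$ | $1.5$ | $1.06$ | $1$ | $1.2$ | $\ge1.5$ |
| $a_j$ | $0.06$ | $0$ | $-0.88$ | $-1$ | $-0.6$ | $\ge0$ |

For every $S\subseteq N$ we have $G(S)\le-2.12+0.88+0.6+0.6=-0.04$. So conditions 2(a)–(e) and (23) of FR hold strictly, and they declare $i$ white. We claim that $i$ is black in every OBE.

Let $\bar A$ consist of $A$ and its nearest neighbors. From the definition of $L$,

$$H(A):=L(A)-L(\emptyset)=\sum_{k\in A}(2+a_k)+\sum_{j\in\bar A}a_j .$$

Deleting a site $k\notin\{i,b\}$ from $A$ lowers the first sum by $2+a_k$. It raises the second by at most the sum of $(-a_j)_+$ over $k$ and its neighbors. These two amounts compare as follows.

| $k$ | $u$ | $v$ | in $Q$ | any other |
|---|---|---|---|---|
| decrease | $1.12$ | $1$ | $1.4$ | $\ge2$ |
| increase at most | $0.88$ | $1$ | $1.2$ | $2$ |

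The last column uses that such a site has at most two neighbors in $\{u,v\}\cup Q$. Hence these deletions never increase $H$, and

$$\min_{A\not\ni i}H(A)=\min\{H(\emptyset),H(\{b\})\}=-0.14\ >\ -0.16=H(\{i,b\}).$$

This proves the claim. Both this inequality and $G(S)<0$ are strict, so the example survives a small perturbation of $\pi$ that gives every image positive probability.

The second example concerns the order of the indices in Theorem 1. Let $\Lambda$ consist of a center $i$, of 26 leaves at distance $1$ from $i$ and $5/4$ from each other, and of one more site at distance $2$ from all the rest. This is a metric, since all positive distances lie in $[1,2]$. Take $c=2$, and let the true black set be $\{i\}$ with probability $3/4$ and empty otherwise.

The moments are $1/2$ at the center, $5/4$ at each leaf and $2$ at the last site. Since $r(i,i)=1$ and $r(i,j)=2$ for a leaf $j$, the foreground condition with the printed $r(i,j)$ holds at $i$.

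Up to an additive constant, $L(A)$ equals $\sum_j(d_j(A)-\mu_j)^2$. This sum is at least $\frac14+\frac{26}{16}$ if $i\in A$, while it equals $\frac14+\frac{25}{16}$ if $A$ is a single leaf. So $i$ is white in every OBE, contrary to the printed statement.
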